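\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Inference on the distribution of treatment effects across sites, when a random-effects model holds but is not assumed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In experiments with few units per site, researchers either report a few moments of the site effects without a model, or assume a random-effects model to recover their distribution. We show that a model can deliver its precision without being assumed. Our confidence sets have correct finite-sample coverage in every population, given i.i.d.\ sampling and known bounds on site effects and within-site second moments. Take any dominated random-effects model. Let $R_k(n)$ and $R(n)$ be the minimax risks, for the first $k$ moments and for the distribution in Wasserstein distance, of a researcher who knows that model and observes $r$ units per arm in $n$ sites. If the model holds, our interval for the $k$th moment has length $O(R_k(\sqrt n)^2)$ with $2r+2$ units per arm, and our set for the distribution has diameter $O(R(n^{1/6}))$ with $6r$ units per arm. Thus, polynomial rates for moments and logarithmic rates for the distribution are preserved. One confidence set, computed without specifying a model, preserves logarithmic rates in all models whose densities are well approximated by histograms. If errors are normal with a common variance, four units per arm yield root-$n$ intervals for every moment and the optimal rate for the distribution. With three, no valid interval for a moment beyond the third shrinks uniformly faster than $(\log n)^{-2}$.
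\end{abstract}

\newpage
\noindent\textit{``Trust, but verify.''}\\
---Russian proverb

\section{Introduction}

Multi-site randomized controlled trials (RCTs) are often run to learn more than an average. A policymaker may ask whether the site effects have a long lower tail, or whether sites split into a group where the program works and a group where it does not. These are questions about the distribution of effects across sites. When sites are small, there are two ways to approach them.

The first uses no model. \citet{dcd} estimate the variance of site effects with two units per arm, and their centered third moment with three, while letting the distribution of the estimation error change arbitrarily from site to site. This approach seems to run out quickly. For instance, $m$ binary outcomes per site reveal only $m$ moments of the sites' success probabilities, however many sites are sampled. The second approach assumes a random-effects model, such as normal errors with a common variance. The whole distribution can then be recovered, but the answer is only as credible as the model.

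This paper combines the validity of the first approach with the reach of the second. We construct confidence sets that cover in finite samples under i.i.d.\ sampling and known bounds on site effects and within-site second moments. No model is needed for coverage. If a model happens to hold, the sets shrink at rates comparable to those of an oracle who knows it. A model here is any dominated family of within-site distributions, with an unrestricted mixing distribution. The oracle observes $r$ units per arm, and we use a fixed multiple of that number. We obtain four results.

First, we consider moments. If the oracle estimates the first $k$ moments at rate $R_k(n)$, then $2r+2$ units per arm give a valid interval for the $k$th moment with length of order $R_k(\sqrt n)^2$. Every polynomial rate is therefore preserved. Under additive errors with finite moments, four units per arm give root-$n$ intervals for moments of all orders.

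Second, we consider the distribution. If the oracle estimates it at rate $R(n)$ in Wasserstein distance, then $6r$ units per arm give a valid confidence set with diameter of order $R(n^{1/6})$. Every logarithmic rate is therefore preserved. In both results, the constants do not depend on the model.

Third, the researcher does not have to name the model. A single confidence set has diameter of order $R(n^c)$, for some $c>0$, in every model whose densities are approximated by histograms at a polynomial rate. With homoskedastic normal errors and four units per arm, it attains the minimax rate of Gaussian deconvolution.

Fourth, we show that some cost is unavoidable. With three units per arm, valid intervals for a moment of order four or more cannot shrink uniformly faster than $(\log n)^{-2}$ over the normal model, and need not shrink at all in the logistic location model. Hence four is the exact threshold in these models. Also, whatever the number of units per site, $R(n^{1/6})$ cannot in general be improved beyond $R(n^{1/2})$.

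To see why a fourth unit matters, suppose that a model sets the within-site variance to one. Two units per site reveal whether that variance equals one on average. Four units reveal its mean squared distance from one, and hence whether it equals one in almost every site. We turn this observation into inequalities that hold in any site, and that bound the error of a model-based formula by an estimable sum of squares.

\subsection*{Related literature and paper outline}

Our starting point is the framework of \citet{dcd}. Like theirs, our statistics are unbiased estimators of polynomials in site-level means. For binary outcomes, \citet{tian} and \citet{vinayak} show that the Wasserstein error from $m$ draws per site is of order $1/m$ even with infinitely many sites. \citet{kw} derive bounds from the identified moments, and \citet{lk} obtain rates for smooth mixing densities. Our sets respect these limits, because they remain wide when the data cannot determine the distribution.

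A large literature recovers latent distributions from repeated measurements. It imposes on every candidate population either independent errors \citep{kot} or injectivity conditions \citep{hs}. The confidence bands of \citet{ksu} dispense with completeness, but keep independent errors. The coverage of our sets depends on none of these restrictions.

The closest results concern uniqueness. \citet{vs} show that four i.i.d.\ draws per group determine a finite mixture with linearly independent components, among all finite mixtures. \citet{newman} extends this line of work to general mixing laws, and studies when finitely many draws determine such a law among all others. The mechanism is related to the flat-extension theorem of \citet{cf}. We claim no priority for the qualitative fact that a few draws can determine a mixing law. What is new, to our knowledge, is the quantitative comparison, for an arbitrary model, between confidence sets that are valid without the model and the minimax risk under it.

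Our first step, Lemma~\ref{lem:dual}, is a version of the duality between two-point lower bounds and linear estimators \citep{dl,jn,pw}. Finally, confidence intervals often cannot adapt to a submodel \citep{low}, and their ability to do so is governed by a modulus of continuity between the submodel and the full model \citep{cl}. Our results show that this modulus is small when the submodel is a random-effects model that an oracle can estimate well.

Section~\ref{sec:general} presents the framework and the four theorems. Section~\ref{sec:rct} applies them to multi-site RCTs. The appendix contains the proofs.

\section{General framework and confidence sets}\label{sec:general}

In this section, each site supplies i.i.d.\ records, and we study the distribution across sites of a site-level mean. In the next section, a record will consist of one treated and one control unit.

\subsection{Setup and target parameters}

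A record $O$ takes values in a Polish space $\mathcal O$, and $Y=Y(O)$ is a real-valued function of it. For a distribution $P$ on $\mathcal O$, let $\mu(P)=\int Y\,dP$. Fix a known $B\geq1$, and let
\[
 \mathcal P=\Big\{P:\ \mu(P)\in[0,1],\ \int Y^2\,dP\leq B\Big\}.
\]
Any known bounded range for the means can be rescaled to $[0,1]$. A \emph{population} is a probability distribution $G$ on $\mathcal P$.

\begin{assumption}[Sampling]\label{ass}
$P_1,\ldots,P_n$ are unobserved i.i.d.\ draws from a population $G$. Conditional on them, we observe independent records $O_{u,i}\sim P_i$, for $u=1,\ldots,m$ and $i=1,\ldots,n$.
\end{assumption}

Our targets are the distribution $\nu_G$ of $\mu(P)$ when $P\sim G$, and its moments $\theta_k(G)=\E_G[\mu(P)^k]$. Diameters refer to the Wasserstein distance
\[
 W_1(\nu,\nu')=\int_0^1\big|\nu((t,1])-\nu'((t,1])\big|\,dt
 =\sup_{\phi\text{ 1-Lipschitz}}\int\phi\,d(\nu-\nu').
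\]
Fix $\alpha\in(0,1/2)$. A confidence set is \emph{valid} if it contains its target with probability at least $1-\alpha$ in every population.

A \emph{model} is a nonempty measurable set $\F\subset\mathcal P$, dominated by a $\sigma$-finite measure. It \emph{holds} in $G$ if $G(\F)=1$, and $\mathcal G(\F)$ denotes the set of such populations. For example, the normal model is $\{N(\mu,1):\mu\in[0,1]\}$.

Our benchmark is an oracle who knows that $\F$ holds, and who observes $r$ records in each of $N$ sites. The oracle's minimax risks are
\begin{align*}
 R_k(N)&=N^{-1/2}\vee\max_{1\leq j\leq k}\ \inf_{\widehat\theta}\sup_{G\in\mathcal G(\F)}\E_G|\widehat\theta-\theta_j(G)|,\\
 R(N)&=N^{-1/2}\vee\inf_{\widehat\nu}\sup_{G\in\mathcal G(\F)}\E_G[W_1(\widehat\nu,\nu_G)].
\end{align*}
Both are at most one, and noninteger values of $N$ are rounded down. If $\F$ contains two different means, the floor $N^{-1/2}$ does not change the order of either risk.

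For a function $f$ of $r$ records, write $P^rf=\int f\,dP^{\otimes r}$. A product of site-level quantities such as $P^rf$ and $\mu(P)$ has an unbiased estimator, obtained by using different records for each factor. The following lemma converts the oracle's risk into functions $f$ that are nearly unbiased under the model.

\begin{lemma}\label{lem:dual}
Let $\phi:[0,1]\to[-1,1]$ be measurable. Let $\rho\in[N^{-1/2},1]$ be at least the oracle's minimax mean absolute error for $\E_G[\phi(\mu(P))]$. Then there is a measurable $f:\mathcal O^r\to\R$ such that, for an absolute constant $C$,
\[
 \sup_{P\in\F}|P^rf-\phi(\mu(P))|\leq C\rho,\qquad
 \sup_{P\in\F}P^r(f^2)\leq CN\rho^2,\qquad
 \sup|f|\leq CN\rho.
\]
\end{lemma}

Outside the model, $P^rf$ may be unrelated to $\phi(\mu(P))$. The next two subsections bound the discrepancy using the data.

\subsection{Confidence intervals for moments}

Think of $v_j$ as a site-level quantity that equals $\mu^j$ if the model holds. The residual $v_{j+1}-\mu v_j$ then measures a failure of the model in that site.

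\begin{lemma}\label{lem:mom}
Let $\mu\in[0,1]$, $v_0=1$, and $v_1,\ldots,v_k\in\R$. Define
\[
 e_j=v_{j+1}-\mu v_j,\qquad
 A_k=v_k-\sum_{j=0}^{k-1}v_{k-1-j}\,e_j,\qquad
 D_k=k\sum_{j=0}^{k-1}e_j^2.
\]
Then $|\mu^k-A_k|\leq D_k$.
\end{lemma}

The term $A_k$ is a one-step correction of $v_k$, whose error is of second order in the residuals. Whatever $k$ is, $A_k$ and $D_k$ have degree at most two in $(v_j)_j$ and at most two in $\mu$. If $v_j=P^rf_j$, both can therefore be estimated without bias from $2r+2$ records.

As an example, in the normal model take $v_1=\mu$, $v_2=\int(Y^2-1)\,dP$, and $v_3=\int(Y^3-3Y)\,dP$. In any site where these exist, normal or not,
\[
 \mu^5=\big(\mu v_2^2+2\mu^2v_3-2v_2v_3\big)+\big(\mu e_1^2+2e_1e_2\big).
\]
Three records estimate the first parenthesis. Four estimate $2e_1^2+e_2^2$, which bounds the second in absolute value and is zero under the model.

\begin{theorem}[Moments]\label{thm:mom}
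Suppose that Assumption~\ref{ass} holds with $m\geq2r+2$. For every model $\F$ and all $k,n\geq1$, there is a valid confidence interval $\CI_n$ for $\theta_k(G)$ such that
\[
 \sup_{G\in\mathcal G(\F)}\E_G[\operatorname{length}(\CI_n)]\leq C\,R_k(\sqrt n)^2,
\]
where $C$ depends only on $k$, $B$, and $\alpha$.
\end{theorem}

If $R_k(N)=O(N^{-a})$, the length is $O(n^{-a})$. Estimating squared residuals reduces the effective number of sites from $n$ to $\sqrt n$, and the second-order error in Lemma~\ref{lem:mom} offsets this exactly.

\subsection{Confidence sets for the distribution}

Passing from moments to the distribution need not preserve the oracle's rate, so we use a different inequality. Let $\chi_\mu(t)=\mathbf 1\{t<\mu\}$ for $t\in[0,1)$. Averaging $\chi_{\mu(P)}(t)$ across sites gives $\nu_G((t,1])$.

Fix $\ell_0\in\{1,1/2,1/4,\ldots\}$. Let $s$ be a real function on $[0,1)$ that is constant on each dyadic interval of length $\ell_0$. It will be a model-based approximation of $\chi_\mu$. Write $s_I$ for the average of $s$ over an interval $I$, and similarly for other functions. Let $h(x)=3x^2-2x^3$, and define
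\[
 T_1=\int_0^1s^2(1-s)^2,\qquad
 T_2=\sum_{\ell}\ell\sum_{(I,I')}(1-s_I)^2s_{I'}^2,\qquad
 T_3=\frac1{\ell_0}\Big(\int_0^1h(s)-\mu\Big)^2.
\]
Here $\ell$ ranges over $\ell_0,2\ell_0,4\ell_0,\ldots,1$, and $(I,I')$ ranges over adjacent dyadic intervals of length $\ell$, with $I$ on the left. The term $T_1$ checks that $s$ is close to zero or one. The term $T_2$ checks, at every scale, that $s$ does not jump upward. The term $T_3$ checks that its downward jump is near $\mu$. Let $T=\ell_0+T_1+T_2+T_3$.

\begin{lemma}\label{lem:dist}
\leavevmode
\begin{enumerate}
\item There is an absolute constant $C_0$ such that $\int_0^1|h(s)-\chi_\mu|\leq C_0T$ for every such $s$ and every $\mu\in[0,1]$.
\item Suppose that, for every $\ell$, the dyadic intervals of length $\ell$ satisfy
\begin{equation}\label{eq:scale}
 \sum_{|I|=\ell}\{s_I-(\chi_\mu)_I\}^2\leq\kappa\,(\ell_0/\ell)^2.
\end{equation}
Then $T\leq C\ell_0$, where $C$ depends only on $\kappa$.
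\end{enumerate}
\end{lemma}

Point 1 gives coverage in every population, and Point 2 gives the rate under the model. Since $T$ has degree six in $(s,\mu)$, it can be estimated from $6r$ records.

\begin{theorem}[Distribution]\label{thm:dist}
Suppose that Assumption~\ref{ass} holds with $m\geq6r$. For every model $\F$ and every $n\geq1$, there is a valid confidence set $\CS_n$ for $\nu_G$ such that
\[
 \sup_{G\in\mathcal G(\F)}\E_G[\diam(\CS_n)]\leq C\,R(n^{1/6}),
\]
where $C$ depends only on $B$ and $\alpha$.
\end{theorem}

If $R(N)$ is of order $(\log N)^{-a}(\log\log N)^b$, as in the normal model, then $R(n^{1/6})$ and $R(n)$ have the same order.

\begin{remark}[The benchmark]
The oracle observes $r$ records per site, and in some models it could improve its rate by using all $m$. This cannot happen when its rate is already $N^{-1/2}$. Nor can it happen in the normal model, where the site's sample mean is sufficient and is itself normal.
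\end{remark}

\subsection{Confidence sets that do not specify a model}

The preceding sets use $\F$ to choose their statistics. We now remove that input. For every $J\geq1$, fix a measurable partition $\mathcal K_J$ of $\mathcal O$ into at most $J$ cells. Let $J=\lfloor n^{1/(2m)}\rfloor$, and define
\[
 Z(O)=\big((\mathbf 1\{O\in K\})_{K\in\mathcal K_J},\,Y(O)\big),\qquad
 \widehat\Gamma=\frac1n\sum_{i=1}^nZ(O_{1,i})\otimes\cdots\otimes Z(O_{m,i}).
\]
Let $\Gamma(G)=\E_G[\widehat\Gamma]$. With the Euclidean norm on arrays, let
\[
 \CS^*_n=\Big\{\nu_{G'}:\ G'\text{ is a population and }
 \norm{\Gamma(G')-\widehat\Gamma}^2\leq\frac{(1+B)^m}{\alpha n}\Big\}.
\]
This set keeps every population that fits the binned data and their cross-products with the outcomes.

Call a model \emph{regular} if there are $\gamma,L>0$ and, for every $J$, probability distributions $(\lambda_K)_{K\in\mathcal K_J}$ such that
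\[
 \sup_{P\in\F}\Big\|P-\sum_{K\in\mathcal K_J}P(K)\lambda_K\Big\|_{\mathrm{TV}}\leq LJ^{-\gamma}.
\]
On $\R^p$, we use cubes of side $1/q$ covering $[-q,q)^p$ and one outer cell, with $q$ as large as $J$ allows. Coordinates with finitely many values are left unbinned. A model is then regular if its densities are uniformly H\"older continuous in $L^1$ under translation and have a uniformly bounded moment of some positive order.

\begin{theorem}[Adaptation to an unspecified model]\label{thm:adapt}
Under Assumption~\ref{ass}, there is an event of probability at least $1-\alpha$ on which $\nu_G\in\CS^*_n$, and on which the following bounds hold for every regular model $\F$ that holds in $G$. In them, $c=\min\{1/24,\gamma/(2m)\}$, and $C$ depends only on $m$, $B$, $\alpha$, $\gamma$, and $L$.
\begin{enumerate}
\item If $m\geq6r$, then $\diam(\CS^*_n)\leq C\,R(n^c)$.
\item If $m\geq2r+2$, then $\diam(\CS^*_n)\leq C\inf_{k\geq1}\{1/k+3^kR_k(n^c)^2\}$.
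\end{enumerate}
\end{theorem}

By Point 2, $2r+2$ records make the set shrink to a point whenever a regular model holds in which the oracle can estimate each moment uniformly consistently.

\subsection{Lower bounds}

Say that $P,P'\in\mathcal P$ \emph{overlap} if their likelihood ratio is bounded away from zero and infinity, their means are distinct and in $(0,1)$, and their second moments are strictly below $B$. For $B$ large enough, two logistic distributions with the same scale and distinct means in $(0,1)$ overlap.

\begin{theorem}[Unavoidable costs]\label{thm:lower}
Suppose that Assumption~\ref{ass} holds and $n\geq2$. In each statement below, $c>0$ does not depend on $n$ or on the procedure.
\begin{enumerate}
\item Let $G$ put probability $1/2$ on each of two overlapping distributions. If $m=3$ and $k\geq4$, every valid interval for $\theta_k$ has expected length at least $c$ under $G$.
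\item For the same $G$ and any fixed $m$, every valid confidence set for the distribution has expected diameter at least $cn^{-1/4}$ under $G$.
\item Let $\F$ be the normal model and $B\geq4$. If $m=3$ and $k\geq4$, every valid interval for $\theta_k$ has expected length at least $c(\log n)^{-2}$ under some $G\in\mathcal G(\F)$.
\end{enumerate}
\end{theorem}

In the normal and logistic location models, $R_k(N)=O(N^{-1/2})$ with $r=1$. Points 1 and 3 therefore show that the four records in Theorem~\ref{thm:mom} cannot be reduced to three. In the model made of two overlapping distributions, $R(N)=O(N^{-1/2})$, since the overall mean determines the mixing weight. Point 2 therefore shows that the exponent $1/6$ in Theorem~\ref{thm:dist} cannot be raised above $1/2$.

\section{Application to multi-site RCTs}\label{sec:rct}

We adopt the design of \citet{dcd}, with one treatment and equally weighted sites. Sites are sampled i.i.d., units are sampled i.i.d.\ within sites, and treatment is completely randomized within each site. Suppose that every arm has at least $m$ units. Conditional on the site, the two arms are independent i.i.d.\ samples. Pairing the $u$th treated unit with the $u$th control unit thus gives $m$ i.i.d.\ records.

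Let $Y$ be the difference between the two outcomes in a pair, so that $\mu(P_i)$ is the average treatment effect (ATE) of site $i$. If the ATEs and the within-site second moments of $Y$ have known bounds, Assumption~\ref{ass} holds after an affine rescaling. Theorems~\ref{thm:mom}--\ref{thm:adapt} then apply, with $m$ the number of units per arm.

Theorem~\ref{thm:lower} also carries over. Give control outcomes the same mean-zero distribution in all sites, and apply its constructions to treated outcomes. The controls then carry no information, and one only has to add their variance to $B$.

\subsection{Common random-effects models}

The conditions in the next proposition describe the true population. Coverage does not depend on them. In Points 1 and 2, a record is reduced to $Y$. In Point 3, it contains both units' outcomes and covariates.

\begin{proposition}\label{prop:rct}
Consider the design above, with known bounds on ATEs and within-site second moments.
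\begin{enumerate}
\item \emph{Additive errors, $m=4$.} Suppose that, in each arm, outcomes equal a site-specific mean plus an error whose distribution is the same in all sites.
\begin{enumerate}
\item For every $k$, there is a valid interval for $\theta_k$, not depending on the error distributions, whose length is $O_{\Pp}(n^{-1/2})$ if the errors have $2k$ finite moments.
\item If the errors have a finite exponential moment and densities of bounded variation, then $\diam(\CS^*_n)=O(\log\log n/\log n)$ with probability at least $1-\alpha$.
\end{enumerate}
\item \emph{Heteroskedastic normal errors, $m=6$.} Suppose that outcomes are normal within each site and arm. Their variances lie in a compact subset of $(0,\infty)$ and may depend arbitrarily on the means. Then the interval of Theorem~\ref{thm:mom} for this model has expected length $O(n^{-1/2})$ for every $k$, and the conclusion of Point 1(b) holds.
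\item \emph{Binary outcomes with a covariate, $m=4$.} Suppose that a bounded scalar covariate $X$ has the same density of bounded variation in all sites. Suppose that the success probability in arm $d$ is $\Lambda(a_d+\beta_dX)$, where $\Lambda$ is the logistic function, $\beta_d\neq0$ is common to all sites, and $(a_0,a_1)$ is site-specific with compact support. Then, with probability at least $1-\alpha$, $\diam(\CS^*_n)$ is bounded by a sequence tending to zero.
\end{enumerate}
\end{proposition}

\citet{wy} show that $\log\log n/\log n$ is the minimax $W_1$ rate for a normal location mixture with known variance and an arbitrary mixing distribution on a bounded interval. In Point 1(b), a researcher who assumes no model attains that rate. Point 3 shows that a continuous prognostic covariate can lift the $m$-moment limit for binary outcomes.

\subsection{Limitations and avenues for future research}

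Our results concern rates. The constants are large, and $\CS^*_n$ is defined by an infinite-dimensional feasibility problem, so practical implementations remain to be developed. The interval in Proposition~\ref{prop:rct}, Point 1(a), is the easiest to compute, as it uses only sample moments and sample averages.

Two theoretical questions remain open. We do not know whether Theorem~\ref{thm:dist} holds with $2r+2$ records, nor which exponent between $1/6$ and $1/2$ is the best possible. Finally, i.i.d.\ sampling within sites is essential to our arguments, which do not cover fixed finite populations of units.

\section{Conclusion}

Without a model, small sites reveal only a few moments of the site effects in the worst case. That worst case does not arise when the data come from a random-effects model that an oracle could estimate. With a fixed multiple of the oracle's units per site, the data then certify the model's relevant restrictions. Confidence sets that rely only on i.i.d.\ sampling and moment bounds retain the oracle's polynomial rates for moments and its logarithmic rates for the distribution. For the design of multi-site trials, this is a reason to have at least four units per arm in each site.

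\appendix

\section{Proofs}

Throughout, $C$ may change from line to line, and depends only on the quantities allowed in the statement being proved. A bar denotes the average across sites of a site-level statistic.

\subsection{Proof of Lemma~\ref{lem:dual}}

Let $\lambda$ be a probability measure dominating $\F$. For a finitely supported $G\in\mathcal G(\F)$, let $q_G$ be the density of $\int P^{\otimes r}dG(P)$ with respect to $\lambda^{\otimes r}$, and let $\phi_G=\E_G[\phi(\mu(P))]$. With $0/0=0$, define
\[
 \Delta(G,G')=\int\frac{(q_G-q_{G'})^2}{q_G+q_{G'}}\ \geq\ \int\big(\sqrt{q_G}-\sqrt{q_{G'}}\big)^2.
\]
We first show that
\begin{equation}\label{eq:modulus}
 |\phi_G-\phi_{G'}|\leq4\rho+16N\rho\,\Delta(G,G').
\end{equation}
The squared Hellinger distance is subadditive over independent sites. Hence the total variation distance between the two laws of the oracle's data is at most $\sqrt{N\Delta}$. If $\Delta\leq1/(4N)$, it is at most $1/2$. The two risks of any estimator then sum to at least $|\phi_G-\phi_{G'}|/2$, so $|\phi_G-\phi_{G'}|\leq4\rho$. Otherwise, let $t=1/(4N\Delta)<1$. By convexity, $\Delta(G,(1-t)G+tG')\leq t\Delta=1/(4N)$. The first case gives $t|\phi_G-\phi_{G'}|\leq4\rho$, which proves \eqref{eq:modulus}.

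Let $M=64N\rho$. For $|g|\leq M$, define
\[
 \mathcal L(g;G,G')=\int g\,(q_G-q_{G'})-(\phi_G-\phi_{G'})+\frac1M\int g^2(q_G+q_{G'}).
\]
At $g=-\frac M2(q_G-q_{G'})/(q_G+q_{G'})$, this equals $-M\Delta/4-(\phi_G-\phi_{G'})$, which is at most $4\rho$ by \eqref{eq:modulus}.

The minimax theorem of \citet{fan} allows one to exchange a minimum and a supremum when the function is convex and lower semicontinuous on a compact convex set in the first argument, and concave in the second. The set $\{g:|g|\leq M\}$ is convex and weakly compact in $L^2(\lambda^{\otimes r})$. On it, $\mathcal L$ is convex and, by dominated convergence, norm-continuous in $g$. It is therefore weakly lower semicontinuous. It is also affine in $(G,G')$. Hence one $g$ satisfies $\mathcal L(g;G,G')\leq4\rho$ for all pairs. Choose a version of it that is bounded by $M$ everywhere.

Taking $G=G'=\delta_P$ gives $P^r(g^2)\leq128N\rho^2$. Taking $G=\delta_P$ and $G'=\delta_{P'}$ shows that $b(P)=P^rg-\phi(\mu(P))$ varies by at most $4\rho$ over $\F$. Fix $P_*\in\F$. Since $\sqrt N\rho\geq1$, we have $|b(P_*)|\leq\sqrt{128N}\rho+1\leq13\sqrt N\rho$. Then $f=g-b(P_*)$ satisfies the three bounds.

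\subsection{Proof of Lemma~\ref{lem:mom}}

By induction, $v_l-\mu^l=\sum_{j<l}\mu^{l-1-j}e_j$. Using this first for $l=k$ and then for $l=k-1-j$,
\[
 \mu^k-A_k=\sum_{j=0}^{k-1}\big(v_{k-1-j}-\mu^{k-1-j}\big)e_j
 =\sum_{i+j\leq k-2}\mu^{k-2-i-j}e_ie_j.
\]
The absolute value of the last sum is at most $(\sum_{j<k}|e_j|)^2\leq D_k$.

\subsection{Proof of Theorem~\ref{thm:mom}}

We need a margin of error that is valid in every population and small when the variance is small.

\begin{lemma}\label{lem:conc}
Let $(X_i,U_i)_{i=1}^n$ be i.i.d., with $X_i$ in a separable Hilbert space, $0\leq U_i\leq b$, and $\E\norm{X_i}^2\leq V:=\E[U_i^2]$. Let
\[
 \widehat\delta=\Big(\frac{4\,\overline{U^2}}{\alpha n}+\frac{16b^2}{\alpha^2n^2}\Big)^{1/2}.
\]
Then $\Pp(\norm{\overline X-\E X_i}\leq\widehat\delta)\geq1-\alpha$. Moreover, $\E\widehat\delta+\E\norm{\overline X-\E X_i}\leq C(\sqrt{V/n}+b/n)$, where $C$ depends only on $\alpha$.
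\end{lemma}

\begin{proof}
By Markov's inequality, $\norm{\overline X-\E X_i}^2\leq2V/(\alpha n)$ except with probability $\alpha/2$. If $V\leq8b^2/(\alpha n)$, this bound is at most $\widehat\delta^2$. Otherwise, Chebyshev's inequality gives $\Pp(\overline{U^2}<V/2)\leq4b^2/(nV)\leq\alpha/2$, and outside that event the bound is again at most $\widehat\delta^2$. The second claim follows from Jensen's inequality.
\end{proof}

Let $N=\lfloor\sqrt n\rfloor$ and $\rho=R_k(N)$. Let $f_0=1$. For $1\leq j\leq k$, let $f_j$ be given by Lemma~\ref{lem:dual} with $\phi(x)=x^j$. Set $v_j=P^rf_j$ and $F=\max_{0\leq j\leq k}|f_j|$.

In each site, form two disjoint blocks $W_1,W_2$ of $r$ records, and let $Y,Y'$ come from two further records. Expand $A_k$ and $D_k$ into monomials $v_jv_l\mu^a$, with $a\in\{0,1,2\}$. The absolute values of all their coefficients sum to at most $7k^2$. Replace each monomial by $f_j(W_1)f_l(W_2)$ times $1$, $Y$, or $YY'$, according to $a$. This gives estimators $\widehat A$ and $\widehat D$ that are unbiased given $P$, with
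\[
 |\widehat A|+|\widehat D|\leq7k^2(1+|Y|)(1+|Y'|)F(W_1)F(W_2).
\]
By conditional independence, Lemma~\ref{lem:conc} applies in every population with
\[
 X=(\widehat A,\widehat D),\qquad U=28k^2B\,F(W_1)F(W_2),\qquad b=C(N\rho)^2.
\]
Let $\CI_n$ have center $\overline{\widehat A}$ and half-length $(\overline{\widehat D}+2\widehat\delta)_+$. By Lemma~\ref{lem:mom}, $|\theta_k(G)-\E_G[A_k]|\leq\E_G[D_k]$. Hence $\CI_n$ covers on the event of Lemma~\ref{lem:conc}, and is valid.

Now let $G\in\mathcal G(\F)$. Lemma~\ref{lem:dual} gives $|e_j|\leq C\rho$, so $\E_G[D_k]\leq C\rho^2$. It also gives $\E_G[U^2]\leq C(N\rho^2)^2$. By Lemma~\ref{lem:conc}, the expected length is at most
\[
 C\Big(\rho^2+\frac{N\rho^2}{\sqrt n}+\frac{N^2\rho^2}{n}\Big)\leq C\rho^2.
\]

\subsection{Proof of Lemma~\ref{lem:dist}}

We use $h(x)=x^2(3-2x)$ and $1-h(x)=(1-x)^2(1+2x)$. All intervals below are dyadic, with length at least $\ell_0$.

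\paragraph{Point 1.}
Call $I$ \emph{high} if $|s_I-1|\leq1/8$, \emph{low} if $|s_I|\leq1/8$, and \emph{mixed} otherwise. Call an adjacent pair $(I,I')$ \emph{bad} if $I$ is not high and $I'$ is not low. If $b_\ell$ is the number of bad pairs of length $\ell$, then
\[
 \sum_\ell\ell\,b_\ell\leq8^4T_2.
\]
In a run of consecutive intervals with no bad pair, every interval after the first non-high one is low. Such a run contains at most one mixed interval. There are therefore at most $b_\ell+1$ mixed intervals of length $\ell$.

Let $\ell^*$ be the smallest length with $b_{\ell^*}=0$, which exists because $b_1=0$. Either $\ell^*=\ell_0$ or $b_{\ell^*/2}\geq1$, so $\ell^*\leq\ell_0+2\cdot8^4T_2$. The high intervals of length $\ell^*$ form an initial segment $[0,a)$, possibly empty.

Let $\mathcal E$ be the union of the intervals of length at most $\ell^*$ that are mixed or have a mixed half. Its Lebesgue measure satisfies
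\[
 |\mathcal E|\leq\sum_{\ell\leq\ell^*}2\ell(b_\ell+1)\leq2\cdot8^4T_2+4\ell^*\leq C(\ell_0+T_2).
\]
An interval with one high half and one low half has its average in $[3/8,5/8]$, and is mixed. Hence, if neither an interval nor its halves are mixed, all three have the same type. For $t\notin\mathcal E$, the intervals containing $t$, from length $\ell^*$ down to $\ell_0$, thus all have the same type. That type is high if $t<a$ and low otherwise. Therefore $|s-\chi_a|\leq1/8$ outside $\mathcal E$.

By the two factorizations above, $|h(s)-\chi_a|\leq Cs^2(1-s)^2$ outside $\mathcal E$. Since $h$ is cubic, $|h(s)-\chi_a|\leq C\{1+s^2(1-s)^2\}$ everywhere. Integrating,
\[
 \int_0^1|h(s)-\chi_a|\leq C(\ell_0+T_1+T_2).
\]
Finally,
\[
 \int_0^1|\chi_a-\chi_\mu|=|a-\mu|\leq\int_0^1|h(s)-\chi_a|+\Big|\int_0^1h(s)-\mu\Big|,
\]
and the last term is at most $\ell_0+T_3$. The triangle inequality proves Point 1.

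\paragraph{Point 2.}
Let $x_I=(\chi_\mu)_I\in[0,1]$ and $z_I=s_I-x_I$. By \eqref{eq:scale}, $|z_I|\leq\sqrt\kappa$. For an adjacent pair, $x_I=1$ or $x_{I'}=0$. Hence $(1-s_I)^2s_{I'}^2\leq C(z_I^2+z_{I'}^2)$, and
\[
 T_2\leq C\sum_\ell\ell_0^2/\ell\leq C\ell_0.
\]
All but at most one of the intervals of length $\ell_0$ have $x_I\in\{0,1\}$. On those, $s_I^2(1-s_I)^2$ and $|h(s_I)-x_I|$ are at most $Cz_I^2$. On the remaining one, they are at most $C$. Thus $T_1\leq C\ell_0$ and $|\int_0^1h(s)-\mu|\leq C\ell_0$, so $T_3\leq C\ell_0$.

\subsection{Proof of Theorem~\ref{thm:dist}}

Let $N=\lfloor n^{1/6}\rfloor$ and $\rho=R(N)$. Let $\ell_0$ be the power of two in $(\rho/2,\rho]$.

\paragraph{Step 1: approximating $\chi_\mu$ at all scales.}
The functions that are constant on dyadic intervals of length $\ell_0$ have the orthonormal Haar basis in $L^2[0,1)$. Split it into groups $\Psi_\ell$. The group $\Psi_1$ contains the constant function. For $\ell_0\leq\ell\leq1/2$, the group $\Psi_\ell$ contains the Haar functions supported on intervals of length $2\ell$. Within a group, supports are disjoint and $|\psi|\leq\ell^{-1/2}$.

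Fix $\ell$. For signs $\xi=(\xi_\psi)_{\psi\in\Psi_\ell}$, the function
\[
 \phi_\xi(x)=\sqrt\ell\sum_{\psi\in\Psi_\ell}\xi_\psi\int_0^x\psi
\]
is 1-Lipschitz and bounded by one. The oracle's minimax risk for its mean is thus at most $\rho$. Let $f_\xi$ be given by Lemma~\ref{lem:dual}. With $\E_\xi$ denoting the average over all sign vectors, let $f_\psi=\ell^{-1/2}\E_\xi[\xi_\psi f_\xi]$. Note that $\langle\chi_\mu,\psi\rangle=\ell^{-1/2}\E_\xi[\xi_\psi\phi_\xi(\mu)]$. The signs are orthonormal under $\E_\xi$, so Bessel's inequality gives, for $P\in\F$,
\[
 \sum_{\psi\in\Psi_\ell}\big(P^rf_\psi-\langle\chi_{\mu(P)},\psi\rangle\big)^2\leq\frac{C\rho^2}{\ell},\qquad
 \sum_{\psi\in\Psi_\ell}P^r(f_\psi^2)\leq\frac{CN\rho^2}{\ell},\qquad
 \sup\sum_{\psi\in\Psi_\ell}f_\psi^2\leq\frac{CN^2\rho^2}{\ell}.
\]
For a block $W$ of $r$ records, define the step function $\sigma(W)=\sum_\ell\sum_{\psi\in\Psi_\ell}f_\psi(W)\psi$. For any $P\in\mathcal P$, let $s=P^r\sigma$, and define $T$ from $s$ and $\mu(P)$.

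Averaging over dyadic intervals of length $\ell$ is the orthogonal projection on the groups with index at least $\ell$. Summing the first bound over those groups gives \eqref{eq:scale} with an absolute $\kappa$. By Lemma~\ref{lem:dist},
\begin{equation}\label{eq:Tsmall}
 T\leq C\ell_0\qquad\text{for every }P\in\F.
\end{equation}
Let $u(W)=\sqrt N+\ell_0^{-1/2}\norm{\sigma(W)}_2$. Summing the other two bounds over all groups gives
\begin{equation}\label{eq:u}
 \sup u\leq CN,\qquad \sup_{P\in\F}P^r(u^2)\leq CN.
\end{equation}
Also, $\norm{\sigma}_2\leq\sqrt{\ell_0}\,u$, $\ 1+\norm{\sigma}_\infty\leq u$, and $1/\ell_0\leq2\sqrt N\leq2u$.

\paragraph{Step 2: unbiased estimators.}
Form six disjoint blocks in each site, and let $\sigma^j$ and $u_j$ be the values of $\sigma$ and $u$ on block $j$. Let $Y$ and $Y'$ come from records in blocks 1 and 4. With superscripts indexing blocks, define
\begin{gather*}
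 \widehat h=\sigma^1\sigma^2(3-2\sigma^3),\qquad
 \widehat h'=\sigma^4\sigma^5(3-2\sigma^6),\qquad
 \widehat T_1=\int_0^1\sigma^1\sigma^2(1-\sigma^3)(1-\sigma^4),\\
 \widehat T_2=\sum_\ell\ell\sum_{(I,I')}\sigma^1_{I'}\sigma^2_{I'}(1-\sigma^3_I)(1-\sigma^4_I),\qquad
 \widehat T_3=\frac1{\ell_0}\Big(\int_0^1\widehat h-Y\Big)\Big(\int_0^1\widehat h'-Y'\Big).
\end{gather*}
Given any $P\in\mathcal P$, $\widehat h$ is unbiased for $h(s)$, and $\widehat T=\ell_0+\widehat T_1+\widehat T_2+\widehat T_3$ is unbiased for $T$.

Let $\Pi=u_1\cdots u_6$. By Cauchy--Schwarz, $|\widehat T_1|$ is at most $\ell_0u_1u_2u_3u_4$, and so is the absolute contribution of each length to $\widehat T_2$. At most $\log_2(1/\ell_0)\leq2u_5$ lengths contribute. Hence $|\widehat T_1|+|\widehat T_2|\leq C\ell_0\Pi$. Similarly,
\[
 \norm{\widehat h}_\infty\leq5u_1u_2u_3\leq C\ell_0\Pi,\qquad
 \Big|\int_0^1\widehat h\Big|\leq5\ell_0u_1u_2u_3.
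\]
Since $\E[Y^2\mid P]\leq B$ and $\ell_0u_1\geq1/2$,
\[
 \E\Big[\Big(\int_0^1\widehat h-Y\Big)^2\,\Big|\,P\Big]\leq C\ell_0^2\,\E[(u_1u_2u_3)^2\mid P].
\]
The two factors of $\widehat T_3$ are independent given $P$, so $\E[\widehat T_3^2\mid P]\leq C\ell_0^2\E[\Pi^2\mid P]$. Therefore Lemma~\ref{lem:conc} applies in every population, with $X=(\widehat h,\widehat T)\in L^2[0,1)\times\R$, $U=C\ell_0\Pi$, and $b=C\ell_0N^6$.

\paragraph{Step 3: the confidence set.}
Let $\CS_n$ be the set of distributions $\nu$ on $[0,1]$ such that
\[
 \int_0^1\Big|\nu((t,1])-\overline{\widehat h}(t)\Big|\,dt\leq C_0\Big(\overline{\widehat T}+\widehat\delta\Big)+\widehat\delta.
\]
By Point 1 of Lemma~\ref{lem:dist}, every population satisfies
\begin{equation}\label{eq:cert}
 \int_0^1\big|\nu_G((t,1])-\E_G[h(s(t))]\big|\,dt\leq C_0\E_G[T].
\end{equation}
Since $\norm{\cdot}_1\leq\norm{\cdot}_2$ on $[0,1)$, the set covers on the event of Lemma~\ref{lem:conc}, and is valid.

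Its diameter is at most twice the positive part of its radius. If $G\in\mathcal G(\F)$, then $\E_G[U^2]\leq C\ell_0^2N^6$ by \eqref{eq:u}. By \eqref{eq:Tsmall} and Lemma~\ref{lem:conc}, the expected diameter is at most
\[
 C\ell_0\Big(1+\frac{N^3}{\sqrt n}+\frac{N^6}{n}\Big)\leq C\rho.
\]

\subsection{Proof of Theorem~\ref{thm:adapt}}

We have $\E[\norm{Z(O)}^2\mid P]\leq1+B$, so $\E_G\norm{\widehat\Gamma-\Gamma(G)}^2\leq(1+B)^m/n$. By Markov's inequality, $G$ satisfies the constraint defining $\CS^*_n$ with probability at least $1-\alpha$. We work on this event, and let $G'$ be any other population satisfying the constraint. It suffices to bound $W_1(\nu_G,\nu_{G'})$.

The array $\Gamma(G')-\Gamma(G)$ has at most $(J+1)^m\leq2^m\sqrt n$ entries. By Cauchy--Schwarz, the sum of their absolute values is at most $Cn^{-1/4}$. Call a statistic \emph{simple of size $M$} if it is a product of the outcomes $Y$ of some distinct records, possibly none, and a function bounded by $M$ of the cells of the other records. Such a statistic is a linear combination of the entries of $Z(O_1)\otimes\cdots\otimes Z(O_m)$, with coefficients bounded by $M$. Therefore,
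\begin{equation}\label{eq:transfer}
 |\E_{G'}[S]-\E_G[S]|\leq CMn^{-1/4}\qquad\text{if $S$ is simple of size $M$}.
\end{equation}

Let $N=\lfloor n^c\rfloor$, so that $N^6\leq n^{1/4}$ and $NJ^{-\gamma}\leq C$. Given $f$ from Lemma~\ref{lem:dual}, let $\widetilde f$ equal $\int f\,d(\lambda_{K_1}\otimes\cdots\otimes\lambda_{K_r})$ on $K_1\times\cdots\times K_r$. Then $\sup|\widetilde f|\leq\sup|f|$, and regularity gives
\[
 \sup_{P\in\F}|P^r\widetilde f-P^rf|\leq CN\rho\,J^{-\gamma}\leq C\rho.
\]
We may thus take the functions in Lemma~\ref{lem:dual} to depend only on cells, while keeping its first and third bounds. Only those two are used below.

\paragraph{Point 1.}
Repeat Steps 1 and 2 of the previous proof with these functions and this $N$. Inequality \eqref{eq:Tsmall} and the bound $\sup u\leq CN$ still hold. After expanding the product in $\widehat T_3$, the statistic $\widehat T$ is a sum of seven simple statistics of size $C\ell_0N^6$. For every $t$, $\widehat h(t)$ is simple of the same size. By \eqref{eq:transfer} and \eqref{eq:Tsmall},
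\[
 \E_{G'}[T]\leq\E_G[T]+C\ell_0\leq C\ell_0,\qquad
 \sup_t\big|\E_{G'}[h(s(t))]-\E_G[h(s(t))]\big|\leq C\ell_0.
\]
Applying \eqref{eq:cert} to both populations gives $W_1(\nu_G,\nu_{G'})\leq C\ell_0\leq CR(N)$.

\paragraph{Point 2.}
Let $\rho=R_k(N)$, and construct $\widehat A$ and $\widehat D$ as in the proof of Theorem~\ref{thm:mom}. They are linear combinations of simple statistics of size $C(N\rho)^2$, with absolute coefficients summing to at most $7k^2$. Also, $\E_G[D_k]\leq Ck^2\rho^2$. Here $C$ does not depend on $k$. By Lemma~\ref{lem:mom} and \eqref{eq:transfer},
\[
 |\theta_k(G')-\theta_k(G)|\leq|\E_{G'}[A_k]-\E_G[A_k]|+\E_{G'}[D_k]+\E_G[D_k]\leq Ck^2R_k(N)^2.
\]
Let $\phi$ be 1-Lipschitz with $\phi(0)=0$, and extend it evenly to $[-1,1]$. By Jackson's theorem, some polynomial $p$ of degree at most $k$ is uniformly within $C/k$ of $\phi$, so $|p|\leq C$ on $[-1,1]$. Bernstein's growth inequality gives $|p|\leq C(1+\sqrt2)^k$ on the complex unit disk. By Cauchy's estimate, its coefficients obey the same bound. Since $R_j\leq R_k$ for $j\leq k$,
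\[
 \int\phi\,d(\nu_{G'}-\nu_G)\leq\frac Ck+Ck^3(1+\sqrt2)^kR_k(N)^2\leq C\Big\{\frac1k+3^kR_k(N)^2\Big\}.
\]
Taking the supremum over $\phi$ and the infimum over $k$ proves the result.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\eta=(1-2\alpha)/2$. If the laws of the data under two populations are within $\eta$ in total variation, a valid set contains both targets with probability at least $1-2\alpha-\eta=\eta$ under either law.

For two distributions $P$ and $P'$, let $Q=(P+P')/2$, $g=dP/dQ-1$, and $dP_\xi=(1+\xi g)\,dQ$. Then $P_1=P$, $P_{-1}=P'$, and $\mu(P_\xi)=x+\xi d$, where $x=\mu(Q)$ and $d=\mu(P)-x$. If $P$ and $P'$ overlap, $|g|$ is bounded away from one, and there is an $a\in(1,2]$ such that $P_\xi\in\mathcal P$ whenever $|\xi|\leq a$. The population $G$ is the law of $P_\xi$ when $\xi$ is a fair sign.

\paragraph{Point 1.}
Let $\xi'$ equal $a$ and $-a$ with probability $1/(2a^2)$ each, and zero otherwise. Let $G'$ be the law of $P_{\xi'}$. The variables $\xi$ and $\xi'$ have the same first three moments, and the density of three records is cubic in $\xi$. Thus $G$ and $G'$ generate the same law for the data. However,
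\begin{equation}\label{eq:gap}
 \theta_k(G')-\theta_k(G)=\sum_{\substack{4\leq j\leq k\\ j\text{ even}}}\binom kjx^{k-j}d^j(a^{j-2}-1)\geq x^{k-4}d^4(a^2-1)>0.
\end{equation}

\paragraph{Point 2.}
Let $\zeta$ be another fair sign, independent of $\xi$. For $0<t\leq a-1$, let $G_t$ be the law of $P_{\xi+t\zeta}$. With respect to $Q^{\otimes m}$, the density of a site's records under $G$ is bounded away from zero. The density under $G_t$ differs from it by at most $Ct^2$, because the term linear in $t$ vanishes. The squared Hellinger distance per site is thus at most $Ct^4$. With $t=c'n^{-1/4}$ and $c'$ small, the laws of the data are within $\eta$ in total variation. Every atom of $\nu_{G_t}$ is at distance $t|d|$ from the support of $\nu_G$, so $W_1(\nu_G,\nu_{G_t})\geq t|d|$.

\paragraph{Point 3.}
Let $P$ and $P'$ be $N(1/2\pm d,1)$, with $d=c'/\sqrt{\log n}\leq1/4$, and let $G$ put probability $1/2$ on each. Then $g(y)=\tanh\{d(y-1/2)\}$. Let $\widetilde g$ be $g$ truncated to $[-1/2,1/2]$, and let $d\widetilde P_\xi=(1+\xi\widetilde g)\,dQ$.

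By symmetry around $1/2$, $\widetilde P_\xi$ is a probability distribution for $|\xi|\leq2$. Its mean is $1/2+\xi\widetilde d$, where $d/2\leq\widetilde d\leq d$, because $\widetilde g$ has the sign of $y-1/2$ and $|g|/2\leq|\widetilde g|\leq|g|$. Its second moment is at most $2\int y^2dQ\leq4$. Hence $\widetilde P_\xi\in\mathcal P$.

The construction of Point 1, with $a=2$, gives two populations $\widetilde G$ and $\widetilde G'$ that generate the same law for the data. Under that law, a valid interval contains both of their $k$th moments with probability at least $1-2\alpha$. By \eqref{eq:gap}, those moments differ by at least a constant times $d^4$.

Finally, $\widetilde g=g$ unless $|y-1/2|>1/(2d)$. This event has $Q$-probability at most $2\exp\{-1/(32d^2)\}$, which is at most $\eta/(3n)$ for all $n\geq2$ if $c'$ is small. The laws of the data under $G$ and $\widetilde G$ are then within $\eta$. Under $G\in\mathcal G(\F)$, the interval therefore contains both moments with probability at least $\eta$.

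\subsection{Proof of Proposition~\ref{prop:rct}}

\paragraph{Point 1.}
Here $Y=\mu+\varepsilon$, where $\varepsilon$ has mean zero and the same distribution in all sites. Let $p_j$ be the monic polynomial of degree $j$ such that $\E[p_j(x+\varepsilon)]=x^j$ for all $x$. Its coefficients are polynomials in the cumulants $\kappa_2,\ldots,\kappa_j$ of $\varepsilon$.

For (a), the $j$th cumulant of $Y_1+Y_2-2Y_3$ is $\{2+(-2)^j\}\kappa_j$, and the factor is nonzero for $j\geq2$. Sample cumulants from half of the sites thus give polynomials $\widehat p_1,\ldots,\widehat p_k$ whose coefficients have errors $O_{\Pp}(n^{-1/2})$. Let $f_j$ be $\widehat p_j$ truncated to $[-n^{1/4},n^{1/4}]$. On the other half of the sites, construct the interval in the proof of Theorem~\ref{thm:mom}, with these $f_j$, $r=1$, and $b=28k^2B\sqrt n$. The coverage argument uses only that bound on $U$, so it applies in every population, conditional on the first half.

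Under additive errors, $\int\widehat p_j^{\,2}dP=O_{\Pp}(1)$ uniformly in $\mu\in[0,1]$. Truncation changes the mean of $\widehat p_j$ by at most $n^{-1/4}\int\widehat p_j^{\,2}dP$. Hence $|e_j|=O_{\Pp}(n^{-1/4})$, uniformly in $\mu$. Conditional on the first half, $\E[D_k]=O_{\Pp}(n^{-1/2})$ and $\E[U^2]=O_{\Pp}(1)$. Lemma~\ref{lem:conc} gives a length of $O_{\Pp}(n^{-1/2})$.

For (b), we have $\sum_jp_j(y)z^j/j!=e^{zy}/\E[e^{z\varepsilon}]$ for complex $z$ near zero. Cauchy's estimate on a small circle of radius $z_0$ gives $|p_j(y)|\leq2\,j!\,z_0^{-j}e^{z_0|y|}$. Taking $z_0$ small enough that $\E[e^{2z_0|\varepsilon|}]<\infty$, sample averages of the $p_j(Y)$ show that
\begin{equation}\label{eq:Rk}
 R_k(N)\leq(Ck)^kN^{-1/2}.
\end{equation}
The model is regular, because a density of bounded variation is Lipschitz in $L^1$ under translation. Apply Point 2 of Theorem~\ref{thm:adapt} with $r=1$ and $k=\lfloor c'\log n/\log\log n\rfloor$. For small $c'$, the term $3^k(Ck)^{2k}n^{-c}$ is at most a negative power of $n$, which proves (b).

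\paragraph{Point 2.}
Within a site, $Y$ is normal with mean $\mu$ and a variance in a compact subset of $(0,\infty)$, so the model is regular. The complex variable $V=(Y_1+Y_2)/2+\mathrm i\,(Y_1-Y_2)/2$ is such that $V-\mu$ is Gaussian and rotation invariant. Therefore $\E[\operatorname{Re}(V^j)\mid P]=\mu^j$ and $\E[|V|^{2j}\mid P]\leq(Cj)^j$. This gives \eqref{eq:Rk} with $r=2$. The conclusions follow from Theorem~\ref{thm:mom} and the argument for Point 1(b).

\paragraph{Point 3.}
Let $\F$ fix the covariate density and the slopes, and let $(a_0,a_1)$ range over its compact support. The densities in $\F$ have a common bounded support and are uniformly Lipschitz in $L^1$ under translation, so $\F$ is regular.

The law of one record determines $\E[\Lambda(a_0+\beta_0x)\Lambda(a_1+\beta_1x')]$ on a set of $(x,x')$ with positive Lebesgue measure. This function is real analytic, so it is determined everywhere. It is the distribution function of $(\eta_0-a_0,\eta_1-a_1)$ evaluated at $(\beta_0x,\beta_1x')$, where $\eta_0$ and $\eta_1$ are independent logistic variables, independent of $(a_0,a_1)$. Their characteristic function never vanishes, so the law of $(a_0,a_1)$ is determined.

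The map from the law of $(a_0,a_1)$ to the law of a record is thus a weakly continuous injection on a compact set, and its inverse is uniformly continuous. Records lie in a compact set, so their empirical distribution is uniformly consistent in the bounded-Lipschitz metric. The minimum-distance estimator of the mixing law is then uniformly consistent, and $R_k(N)\to0$ for every $k$, with $r=1$. Point 2 of Theorem~\ref{thm:adapt} completes the proof.

\end{document}
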